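# When Is an Energy-Sharing Market Maker Exactly Efficient? A Three-Price Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an Automated Market Maker (AMM) leads an energy community to minimize its grid bill. The AMM's prices are continuous in the supply-to-demand ratio, balance the budget, and stay within the grid's spread. Prosumers face no aggregate uncertainty and have polymatroid flexibility, which covers lossless batteries and deferrable loads. For a given tariff, some AMM makes every mean-field equilibrium of every such economy efficient if and only if each cluster of overlapping spreads involves at most three distinct prices. The same condition decides whether some AMM has an efficient pure Nash equilibrium in every finite community with complete information. With three prices, a balanced market must be quoted the middle one. The usual rules do not do this, and they are inefficient under a French peak/off-peak tariff, contrary to a recent welfare-equivalence claim. For a flat tariff and a common price curve, polymatroids are a maximal domain among convex flexibility sets with fixed total energy. For any tariff with $m$ prices, daily re-anchoring gives exact efficiency after $\lceil\log_2 m\rceil$ days, provided the same price-taking economy recurs and every session has positive volume.

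## 1 Introduction

A household with solar panels typically sells to the grid for much less than its neighbor pays to buy from it. An energy community saves this difference on every unit it matches locally. How much it matches depends on when its members charge their batteries and run their appliances, and hence on the prices they face.

Fabi, Nadkarni, Leone and Ferreira (2025) propose to set these prices with an AMM. Nobody bids. After each session, the AMM reads the meters and computes prices from the ratio of local supply to local demand. Their central claim is *Welfare Equivalence*: price-taking equilibria maximize the community's profit from trading with the grid, whichever admissible curve is used (their Proposition 4).

The standard welfare theorem does not give this. The social value of energy jumps from the retail price to the feed-in price as the community passes through balance, whereas AMM prices move continuously. Prosumers therefore do not face marginal values. Section 5.1 gives a two-session economy, under that paper's own Paris tariff, in which the mid-market, supply-demand-ratio, hyperbolic and logarithmic rules are all inefficient.

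This paper finds the conditions under which an AMM does work. A lossless battery or a deferrable load responds only to the *ranking* of prices. Prices that differ from marginal values can therefore be exactly efficient if they rank the sessions correctly. We show that continuous prices can do so for three tariff levels and not for four.

### 1.1 Contribution and Paper Structure

Sections 2 and 3 define the market and the prosumers. The key parameter of a price curve is its **anchor**, the price it quotes when supply equals demand. Section 4 proves three theorems, all for economies without aggregate uncertainty.

Theorem 1 is a dichotomy for polymatroid economies. Suppose each cluster of overlapping spreads involves at most three prices. Then an explicit Lipschitz AMM, which depends only on the tariff, makes every mean-field equilibrium efficient. The linear AMM with the same anchors has an efficient pure Nash equilibrium for every finite number of fully informed prosumers. For every other tariff, every AMM has a three-type economy in which all equilibria are inefficient.

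Theorem 2 shows that the restriction on flexibility is needed. Take a flat tariff and an efficient AMM with a common curve. Any one compact convex set with fixed total energy that is not polymatroidal makes all equilibria inefficient in some economy.

Theorem 3 handles arbitrary tariffs, and private values from a list of $m$ prices, when the same price-taking economy recurs with positive volume in every session. The AMM observes only the sign of each session's imbalance and is exactly efficient after $\lceil\log_2m\rceil$ days. With private values, this is optimal up to a constant factor among deterministic schemes that observe only signs.

Section 5 applies Theorem 1 to the Paris tariff. It also addresses, within the three-price setting, two questions left open by Fabi et al.: interconnected microgrids and distributional priorities. Proofs are in the Appendix.

### Related Work

**Pricing in Energy Communities.** The closest work is Fabi et al. (2025). Fabi and Leloup (2026) implement that design and find numerically that approximate Nash equilibria capture 83–88% of the planner's surplus. Chakraborty et al. (2019) bill all members at the community's marginal grid price, which is discontinuous at balance. Alahmed and Tong (2024) attain efficiency with a coordinator that uses members' demand information. Jeon, Tong and Zhao (2026) obtain asymptotic optimality from reported deadlines and demands.

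**Cost Sharing.** Moulin (2008, 2010) studies the conflict between efficiency and budget balance when agents choose quantities and have general concave utilities. Our exact results are possible because flexibility here consists of polymatroid constraints.

**Polymatroids.** Mukhi, Loho and Abate (2025) model distributed energy resources as generalized polymatroids for centralized aggregation. That one solution can optimize many convex objectives over submodular constraints is classical (Huber and Strassen, 1973; Fujishige, 1980). We borrow the exchange criterion of Groenevelt (1991), the extension of Lovász (1983), and the method of thresholding and bisecting on levels (see Hochbaum, 2001). Theorem 2 follows the pattern of the maximal-domain results of Gul and Stacchetti (1999) and Fujishige et al. (2017). Theorem 3 is related to the auction of Ausubel (2006), but uses metered equilibria in place of reported demands. To our knowledge, the three-price condition and the resulting characterization of AMMs are new.

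## 2 The Energy Sharing Market

### 2.1 The Microgrid

Trade takes place in a finite set $\mathcal T$ of sessions. In session $t$ the grid buys at $\underline\lambda_t$ and sells at $\overline\lambda_t\ge\underline\lambda_t$. We call $[\underline\lambda_t,\overline\lambda_t]$ the session's **band**. A net export $X$ earns
$$w_t(X)=\underline\lambda_tX^+-\overline\lambda_tX^- .$$

A session whose band is a single point is an **outside option**. It can represent curtailment at price zero, a backup generator, or a use of energy with a given marginal value.

Sessions $t$ and $\tau$ *overlap* if $\underline\lambda_t<\overline\lambda_\tau$ and $\underline\lambda_\tau<\overline\lambda_t$. A **cluster** is a connected component of this relation.

**Definition 1 (Three-Price Tariff).** A tariff is *three-price* if, within each cluster, the band endpoints take at most three distinct values.

A flat tariff qualifies. So do peak and off-peak retail rates above a single feed-in rate. Three retail rates above a single feed-in rate do not.

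### 2.2 Market Definition

Let $s$ and $d$ be a session's aggregate supply and demand, and let $y=s/d$. A prosumer with netput $x$ receives $r_t(y)x^+-c_t(y)x^-$.

**Definition 2 (AMM).** An AMM is a family of continuous functions $r_t,c_t$ on $[0,\infty]$ such that, for all $(s,d)\neq(0,0)$,
$$\underline\lambda_t\le r_t(y)\le c_t(y)\le\overline\lambda_t,\qquad s\,r_t(y)-d\,c_t(y)=w_t(s-d).$$

These conditions are Individual Rationality, No-Arbitrage and Budget-Balance. We use the forms that the constructions of Fabi et al. satisfy, as stated in Fabi and Leloup (2026, Section 3). We do not impose their Responsiveness axiom, so our impossibility results do not depend on it.

Budget-Balance gives
$$r_t(1)=c_t(1)=:\rho_t,\qquad r_t(\infty)=\underline\lambda_t,\qquad c_t(0)=\overline\lambda_t. \tag{1}$$
The price $\rho_t$ is the **anchor** of session $t$.

An AMM is **strict** if in every session:

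- $c_t(y)\le\rho_t$ for $y>1$, with strict inequality unless $\rho_t=\underline\lambda_t$;
- $r_t(y)\ge\rho_t$ for $y<1$, with strict inequality unless $\rho_t=\overline\lambda_t$.

**Power Curves.** For an anchor $\rho$ in the band and an integer $k\ge0$, set
$$
\begin{aligned}
y\ge1:&\quad c=\underline\lambda+(\rho-\underline\lambda)y^{-k}, & r&=\underline\lambda+(\rho-\underline\lambda)y^{-k-1},\\
y\le1:&\quad r=\overline\lambda-(\overline\lambda-\rho)y^{k}, & c&=\overline\lambda-(\overline\lambda-\rho)y^{k+1}.
\end{aligned}\tag{2}
$$
These prices satisfy Definition 2 and are Lipschitz and non-increasing in $y$. They also satisfy
$$c-r\le(\overline\lambda-\underline\lambda)/(k+1). \tag{3}$$
The case $k=0$ is the **linear AMM** of Fabi et al. For $k\ge1$ the curves are strict.

### 2.3 Compatible Anchors

Anchors are **compatible** if, for all $t,\tau$,
$$
\begin{aligned}
\underline\lambda_t<\overline\lambda_\tau&\implies\rho_t\le\rho_\tau, &&\text{(A1)}\\
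\underline\lambda_t<\underline\lambda_\tau&\implies\rho_t\le\underline\lambda_\tau, &&\text{(A2)}\\
\overline\lambda_t<\overline\lambda_\tau&\implies\overline\lambda_t\le\rho_\tau. &&\text{(A3)}
\end{aligned}
$$

**Lemma 1.** *Anchors are compatible if and only if the tariff is three-price, the anchors are constant on each cluster, and they equal the middle price on each cluster with three prices. Every three-price tariff has compatible anchors.*

## 3 Prosumer Optimization

### 3.1 Prosumer Model

An economy has finitely many types $n$. Each has a mass $\mu_n>0$ and a nonempty compact convex set $A_n\subset\mathbb R^{\mathcal T}$ of feasible netput profiles. Write $x(S)=\sum_{t\in S}x_t$.

A **base polytope** is a set
$$\{x: x(S)\le f(S)\text{ for all }S\subseteq\mathcal T,\ x(\mathcal T)=f(\mathcal T)\},$$
where $f$ is submodular and $f(\emptyset)=0$. The maximum of $x(S)$ on it is $f(S)$. An economy is a **polymatroid economy** if every $A_n$ is a base polytope.

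Two examples recur below. A *rigid* prosumer has a single feasible profile. A *shifter* has the set $\{z(e_\tau-e_t):0\le z\le\varepsilon\}$. It is a battery that buys in $t$ and sells in $\tau$.

The prosumer of Fabi et al. has netput $x_t=\omega_t-p_t-k_t$, where $\omega_t$ is generation, $p_t$ consumption and $k_t$ battery charging. Consumption covers a baseline in every session and a flexible total over the day. The charging rate, the state of charge and the netput are bounded.

**Lemma 2.** *If the terminal state of charge is fixed, this prosumer's feasible set is a base polytope whenever it is nonempty.*

### 3.2 Best Responses

At given prices, a prosumer maximizes the concave payoff
$$\pi(x)=\sum_t\big(r_tx_t^+-c_tx_t^-\big).$$
An *exchange from $t$ to $\tau$* replaces $x$ by a feasible $x+\varepsilon(e_\tau-e_t)$ with $\varepsilon>0$. We use the following known result.

**Exchange Criterion** (Groenevelt, 1991; Fujishige, 2005, Theorem 8.1). *A point of a base polytope maximizes a separable concave function if and only if no exchange has a positive directional derivative.*

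It implies that best responses obey price rankings.

**Lemma 3 (Threshold Property).** *Let $x$ maximize $\pi$ on the base polytope of $f$. If $c_t<r_\tau$ for all $t\notin S$ and $\tau\in S$, then $x(S)=f(S)$.*

## 4 Equilibrium Analysis

### 4.1 Equilibrium Concept

A strategy $\sigma_n$ is a probability distribution on $A_n$. A profile of strategies induces
$$s_t=\sum_n\mu_n\mathbb E_{\sigma_n}x_t^+,\qquad d_t=\sum_n\mu_n\mathbb E_{\sigma_n}x_t^-,\qquad X_t=s_t-d_t .$$
The profile is **efficient** if it maximizes $W=\sum_tw_t(X_t)$.

**Definition 3 (Mean-Field Equilibrium).** A profile and a vector of ratios $y$ form an equilibrium if:

1. $y_t=s_t/d_t$ whenever $s_t+d_t>0$;
2. each $\sigma_n$ is supported on maximizers of $\pi$ at the prices $r_t(y_t),c_t(y_t)$.

This is the large-population stage game of Fabi et al., conditional on the day's public weather state. In the **finite game**, each type is one prosumer of unit mass who accounts for its own effect on prices. Information is complete.

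We call an AMM **efficient** if every mean-field equilibrium of every polymatroid economy is efficient. We do not ask that every efficient profile be an equilibrium.

### 4.2 Characterization of Efficient AMMs

Let $\overline v_t(y)$ be the community's marginal cost of withdrawing energy from session $t$. Let $\underline v_t(y)$ be its marginal gain from injecting energy:
$$
\overline v_t(y)=\begin{cases}\underline\lambda_t&y>1\\ \overline\lambda_t&y\le1,\end{cases}
\qquad
\underline v_t(y)=\begin{cases}\underline\lambda_t&y\ge1\\ \overline\lambda_t&y<1.\end{cases}
$$

**Proposition 1 (Battery Test).** *Every economy has a mean-field equilibrium under every AMM. An AMM is efficient if and only if, for all $t\ne\tau$ and all $y,y'\in[0,\infty]$,*
$$\overline v_t(y)<\underline v_\tau(y')\implies c_t(y)<r_\tau(y'). \tag{4}$$

The test asks that a single battery earn something whenever its trade helps the community. This suffices even when an improvement requires a chain of moves by many prosumers.

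**Theorem 1 (Three-Price Theorem).**

*(a) Let the tariff be three-price and the anchors compatible. Then every strict AMM with these anchors is efficient. Moreover, under the linear AMM with these anchors, the finite game of every polymatroid economy has an efficient pure Nash equilibrium.*

*(b) Let an AMM have anchors that are not compatible, as it must if the tariff is not three-price. Then there is an economy with a rigid seller, a rigid buyer and a shifter in which every mean-field equilibrium, and every Nash equilibrium of the finite game, is inefficient.*

The number three comes from continuity. As a session passes through balance, its marginal value sweeps across its whole band while its price stays near the anchor. To be ranked correctly against another session whose marginal value is strictly inside that band, it must be anchored at that value. One anchor can serve only one such value.

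**Remark on Finite Communities.** The second statement in (a) needs no atomicity and has no error term. It asserts existence only. The same game may have other Nash equilibria that are inefficient.

**Remark on Approximation.** Part (b) concerns exact efficiency. The mean-field loss there scales with the population, but steeper curves can reduce it. Let $(s^*,d^*)$ be the aggregates of an efficient profile. Each prosumer could play its part of that profile at the equilibrium prices. By Budget-Balance, the loss is then at most $\sum_t(c_t-r_t)\min\{s_t^*,d_t^*\}$, which (3) controls.

### 4.3 Limits of Efficiency

For a tariff with three retail rates, richer payment rules do not help. Continuity alone is the obstruction.

**Proposition 2 (Arbitrary Continuous Rules).** *Suppose $\underline\lambda_1<\overline\lambda_3<\overline\lambda_2<\overline\lambda_1$. Let a price-taker with profile $x$ receive $\Psi(x;s,d)$, where $\Psi$ is any continuous function of $x$ and of the aggregate vectors $s,d\in(0,\infty)^{\mathcal T}$. Then some polymatroid economy has an inefficient mean-field equilibrium.*

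Polymatroid flexibility is also necessary, already for flat tariffs.

**Theorem 2 (Maximal Domain).** *Let all sessions have the same band, with $\underline\lambda<\overline\lambda$, and let an efficient AMM use the same curve in all of them. Let $A$ be a nonempty compact convex set on which $x(\mathcal T)$ is constant and which is not a base polytope. Then there is an economy with type $A$ and two rigid types in which every mean-field equilibrium is inefficient.*

**Remark on Weather Uncertainty.** Consider two undiscounted days with one session each, and two equally likely weather states on the second day. Treat each (day, weather) pair as a session and weight quantities by probabilities. This preserves ratios, expected payoffs and expected welfare. An overnight battery becomes the segment $\{z(-1,\tfrac12,\tfrac12):0\le z\le1\}$, which is not a base polytope. By Theorem 2, the efficiency of strict AMMs does not extend to storage carried across uncertain weather.

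### 4.4 Re-Anchoring Across Days

The three-price barrier can be passed if the AMM has memory. Let $\ell_1<\dots<\ell_m$ be a known list that contains all band endpoints, including the prices of outside options. The operator need not know which outside options the prosumers have. Let $\gamma=\min_j(\ell_{j+1}-\ell_j)$.

**Algorithm 1 (Bisection on Anchors).** Use the curves (2) with $k\ge1$ and $\sum_t(\overline\lambda_t-\underline\lambda_t)<(k+1)\gamma$. Each session keeps an index range $[a,b]$, initially $[1,m]$. On each day, for each session:

1. If $a=b$, use the anchor $\ell_a$ and keep the range.
2. If $a<b$, let $j=\lfloor(a+b)/2\rfloor$ and $\theta=(\ell_j+\ell_{j+1})/2$. Use as anchor the point of the band closest to $\theta$. After the day, replace the range by $[j+1,b]$ if $r_t>\theta$, and by $[a,j]$ otherwise.

If $\theta$ lies in the band, then $r_t>\theta$ says exactly that the session was in deficit. Otherwise the comparison is known in advance. For outside options the ranges are only bookkeeping in the proof.

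**Theorem 3 (Efficiency by Re-Anchoring).** *Suppose the same polymatroid economy recurs each day, and $s_t+d_t>0$ under every profile in every session with $\underline\lambda_t<\overline\lambda_t$. Suppose that on each day an arbitrary mean-field equilibrium of that day's AMM is played.*

*(a) Under Algorithm 1, the outcome is efficient on every day after day $\lceil\log_2m\rceil$.*

*(b) Let $m\ge3$, and let there be one session with band $[\ell_1,\ell_m]$ and an outside option of unknown price. A deterministic scheme that sees only the signs of that session's past imbalances, and guarantees efficiency on day $h+1$, has $3^h\ge m-2$.*

The number of days does not depend on the number of prosumers or sessions.

## 5 Applications

### 5.1 The Paris Tariff

Fabi et al. use a feed-in price of 8.86, an off-peak retail price of 16.96 and a peak retail price of 21.46 c€/kWh. This tariff is three-price. Its only compatible anchor is **the off-peak retail price, in every session**.

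Consider an off-peak session followed by a peak session. Rigid demand is 10 kWh in each, and rigid supply is 5 kWh at peak. Batteries that start and end empty can move up to 5 kWh from off-peak to peak.

Off-peak supply is zero, so batteries buy at 16.96 under every AMM. The peak ratio lies in $[\tfrac12,1]$. The table gives the peak selling price on that range and the resulting mean-field equilibrium.

| Rule | Peak selling price (c€/kWh) | Energy shifted | Gains over grid-only trade (c€) |
|---|---|---|---|
| Mid-market rate | 15.16 | 0 | 63.0 |
| Hyperbolic | 13.79 | 0 | 63.0 |
| Logarithmic | 13.35 | 0 | 63.0 |
| Supply-demand ratio | at most 12.54 | 0 | 63.0 |
| Curve (2), $\rho=16.96$, $k=1$ | $21.46-4.5y$ | 5 kWh | 85.5 (optimal) |

Fabi et al. list the first four rules as axiom-compliant, so their Proposition 4 fails for these rules. If the rigid supply is removed, the first three realize none of the available gains from trade.

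The anchor 16.96 forces $r=c=16.96$ in every off-peak deficit. Under this tariff, efficiency is therefore incompatible with prices that are strictly decreasing everywhere.

### 5.2 Interconnected Microgrids

Let a session be a pair consisting of a microgrid and a period, and let all microgrids face the same three-price tariff. A lossless line with controllable flow and a capacity limit is a two-way shifter between two sessions. If price-takers hold the line rights, the region is a polymatroid economy.

Theorem 1(a) then shows that strict local AMMs with compatible anchors minimize the regional grid bill, even when lines are congested. Each AMM observes only its own ratio. No regional clearing is needed, and the AMMs may use different curves.

### 5.3 Distributional Priorities

**Corollary 1.** *Let the anchors be compatible and the economy polymatroid. Let each type face its own prices $r_{nt}\le c_{nt}$ in the band. Suppose these equal $\rho_t$ when $y_t=1$ and satisfy the inequalities defining strictness otherwise. If every type best responds to its own prices, the profile is efficient.*

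For example, in a deficit, pay sellers the price $r(y)$ of a strict curve. Give the local supply at that price to a hospital first, share what remains pro rata, and bill imports at retail. This balances the budget and favors the hospital. By Corollary 1 it costs nothing in efficiency.

## 6 Conclusion

For polymatroid flexibility without aggregate uncertainty, an exactly efficient AMM exists precisely under three-price tariffs. Compatible anchors and strictness are enough for efficiency, and the rest of the curve can be chosen to divide the gains. Under richer tariffs no fixed AMM is efficient, but bisection on anchors succeeds in a recurring economy.

Our positive results do not cover battery losses or weather that is revealed after schedules are chosen. It remains open how the loss of a correctly anchored AMM grows with small amounts of either, and how inefficient the other equilibria of the finite game can be.

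## Appendix: Proofs

### Proof of Lemma 1

**Necessity.** By (A1), overlapping sessions have equal anchors. So each cluster has a common anchor $\rho$, which lies in all its bands. If $\underline\lambda_t<\underline\lambda_\tau$ within a cluster, (A2) gives $\underline\lambda_\tau=\rho$. Hence at most one endpoint value lies below $\rho$. By (A3), at most one lies above. The cluster therefore has at most three prices, and if it has three, $\rho$ is the middle one.

**Existence.** A one-point band overlaps another band only if it is interior to that band. Thus in a cluster with three prices, every band contains the middle one. In a cluster with fewer prices, all bands coincide. So anchors of the stated form exist.

**Sufficiency.** Take anchors of the stated form. Within a cluster, (A1) is trivial. If $\underline\lambda_t<\underline\lambda_\tau$, then $\underline\lambda_\tau$ is the middle price, which gives (A2). The argument for (A3) is symmetric.

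For $t,\tau$ in different clusters, each of the three premises implies $\underline\lambda_t<\overline\lambda_\tau$. Since the sessions do not overlap, $\rho_t\le\overline\lambda_t\le\underline\lambda_\tau\le\rho_\tau$. This gives all three conclusions. ∎

### Proof of Lemma 2

We use a standard fact (Fujishige, 2005, Sections 2–3). Consider a network with finite lower and upper arc bounds and prescribed supplies at all non-terminal nodes. The feasible vectors of net inflows at the terminals form a base polytope, if any exist.

For each $t$, create a terminal, a battery node, and a house node whose supply is $\omega_t$ minus the baseline load. Add one node that demands the flexible total. Join each house node to its terminal, to its battery node and to the flexible-load node. These arcs carry $x_t$, $k_t$ and the flexible consumption, with their respective bounds.

Join consecutive battery nodes by arcs carrying the state of charge. The first battery node supplies the initial charge, and the last demands the terminal charge. Feasible flows are exactly the feasible schedules. Outside options can be added as further terminals. ∎

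### Proof of Lemma 3

If $x(S)<f(S)$, apply the Exchange Criterion to the objective $x(S)$. It gives an exchange from some $t\notin S$ to some $\tau\in S$. This exchange raises $\pi$ by at least $\varepsilon(r_\tau-c_t)>0$, a contradiction. ∎

### A Certificate of Efficiency

In a polymatroid economy, let $f_n$ define $A_n$ and let $f=\sum_n\mu_nf_n$. This function is submodular, and $X(S)\le f(S)$ for every profile. Call $S$ **tight** if $X(S)=f(S)$. By Lemma 3, in a mean-field equilibrium,
$$c_t<r_\tau\ \text{ for all } t\notin S,\ \tau\in S\quad\implies\quad S\text{ is tight}. \tag{5}$$

Let $\ell_1<\dots<\ell_m$ contain all band endpoints, and put $\ell_0=-\infty$. Define
$$C_j=\{t:\underline\lambda_t\le\ell_j<\overline\lambda_t\},\qquad
\mathcal S_j=\big\{S:\{t:\underline\lambda_t>\ell_j\}\subseteq S\subseteq\{t:\overline\lambda_t>\ell_j\}\big\}.$$

**Lemma 4.** *A profile is efficient if, for each $1\le j<m$, there is a tight $S\in\mathcal S_j$ with $X_t\le0$ on $C_j\cap S$ and $X_t\ge0$ on $C_j\setminus S$.*

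*Proof.* Let
$$W_j=\sum_{t:\,\underline\lambda_t>\ell_j}X_t-\sum_{t\in C_j}X_t^- .$$
Since $w_t(X)=\underline\lambda_tX-(\overline\lambda_t-\underline\lambda_t)X^-$,
$$W=\ell_1f(\mathcal T)+\sum_{j=1}^{m-1}(\ell_{j+1}-\ell_j)W_j .$$
Every profile satisfies $W_j\le X(S)\le f(S)$ for every $S\in\mathcal S_j$. The hypothesis makes both inequalities equalities. So the given profile maximizes every $W_j$. ∎

### Proof of Proposition 1

**Existence.** Identify $[0,\infty]$ with a compact interval. Map $y$ to the set of aggregates $(s,d)$ generated by mixtures of best responses. Map $(s,d)$ to its ratios, allowing any ratio where $s_t=d_t=0$. Both correspondences have closed graphs and nonempty convex values, and the feasible aggregates form a compact convex set. Kakutani's theorem gives an equilibrium.

**Sufficiency.** Fix an equilibrium and an index $1\le j<m$. Put
$$L=\{t:\overline v_t(y_t)\le\ell_j\},\qquad H=\{t:\underline v_t(y_t)>\ell_j\},\qquad M=\mathcal T\setminus(L\cup H).$$
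The sets $L$ and $H$ are disjoint because $\underline v_t\le\overline v_t$. For $t\in M$ we have $\underline v_t<\overline v_t$. Hence $y_t=1$, $X_t=0$ and $r_t=c_t=\rho_t$.

By (4), there is a number $\theta$ with $c_t<\theta$ on $L$ and $r_t>\theta$ on $H$. Let
$$S=H\cup\{t\in M:\rho_t>\theta\}.$$
Then $c_t\le\theta$ off $S$ and $r_t>\theta$ on $S$. So $S$ is tight by (5).

Since $H\subseteq S\subseteq\mathcal T\setminus L$, we have $S\in\mathcal S_j$. On $C_j\cap H$ we have $y_t<1$, so $X_t\le0$. On $C_j\cap L$ we have $y_t>1$, so $X_t\ge0$. Lemma 4 applies.

**Necessity.** Suppose $\overline v_t(y)<\underline v_\tau(y')$ and $c_t(y)\ge r_\tau(y')$. Let a rigid seller and a rigid buyer generate the ratios $y$ and $y'$ with positive volumes, and add a shifter from $t$ to $\tau$. It is an equilibrium for the shifter to stay idle. A small shift raises $W$ at rate $\underline v_\tau(y')-\overline v_t(y)>0$, so this equilibrium is inefficient. ∎

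### Proof of Theorem 1

**Part (a): strict AMMs.** We verify (4). Assume $\overline v_t(y)<\underline v_\tau(y')$ and write $c=c_t(y)$, $r=r_\tau(y')$.

- If $y>1>y'$, then $\underline\lambda_t<\overline\lambda_\tau$. By (A1), $c\le\rho_t\le\rho_\tau\le r$. Equality throughout would force $\underline\lambda_t=\rho_t=\rho_\tau=\overline\lambda_\tau$, a contradiction.
- If $y>1$ and $y'\ge1$, then $\underline\lambda_t<\underline\lambda_\tau$. By (A2), $c\le\rho_t\le\underline\lambda_\tau\le r$. Equality throughout would force $\underline\lambda_t=\rho_t=\underline\lambda_\tau$.
- If $y\le1$ and $y'<1$, then $\overline\lambda_t<\overline\lambda_\tau$. By (A3), $c\le\overline\lambda_t\le\rho_\tau\le r$. Equality throughout would force $\overline\lambda_t=\rho_\tau=\overline\lambda_\tau$.
- If $y\le1\le y'$, then $c\le\overline\lambda_t<\underline\lambda_\tau\le r$.

In every case $c<r$, and Proposition 1 applies.

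**Part (a): the finite game.** In one session, the linear AMM pays a prosumer with netput $x$ the amount
$$P(x)=\rho x-(\rho-\underline\lambda)\frac{x^+X^+}{s}-(\overline\lambda-\rho)\frac{x^-X^-}{d},$$
where $0/0=0$. This is jointly continuous in all netputs, because $x^+\le s$, $X^+\le s$, $x^-\le d$ and $X^-\le d$.

Let $s',d'$ be the other prosumers' supply and demand. As a function of $x$, the term $x^+X^+/s$ vanishes up to $\max\{0,d'-s'\}$. Beyond that point it equals $x-d'x/(s'+x)$, whose derivative $1-d's'/(s'+x)^2$ is non-decreasing and lies in $[0,1]$. The term $x^-X^-/d$ is symmetric.

Hence $P$ is concave with slopes in $[\underline\lambda,\overline\lambda]$. Its one-sided derivatives satisfy
$$P'_+\le\rho\ \text{ if }X\ge0,\qquad P'_-\ge\rho\ \text{ if }X\le0. \tag{6}$$

Let $E$ be the set of efficient pure profiles. It is nonempty, compact and convex. Rosen (1965, Theorem 1) shows that if payoffs are continuous and concave in own actions, such a set contains a profile from which no player can gain by a unilateral move that stays in the set. Take such a profile in $E$.

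We show that no other move is profitable either. By the Exchange Criterion, it is enough to consider an exchange from $t$ to $\tau$. Its private marginal gain is $P'_{\tau,+}-P'_{t,-}$. Its social marginal gain is $\underline v_\tau-\overline v_t$, where we take $y=1$ in sessions with $X=0$. The social gain is at most zero because the profile is efficient.

If the social gain is zero, a small exchange stays in $E$, since $W$ is piecewise linear. The private gain is then at most zero.

If $\underline v_\tau<\overline v_t$, then (6) and compatibility give:

- if $X_\tau\ge0\ge X_t$, then $\underline\lambda_\tau<\overline\lambda_t$, so $P'_{\tau,+}\le\rho_\tau\le\rho_t\le P'_{t,-}$;
- if $X_\tau\ge0$ and $X_t>0$, then $\underline\lambda_\tau<\underline\lambda_t$, so $P'_{\tau,+}\le\rho_\tau\le\underline\lambda_t\le P'_{t,-}$;
- if $X_\tau<0$ and $X_t\le0$, then $\overline\lambda_\tau<\overline\lambda_t$, so $P'_{\tau,+}\le\overline\lambda_\tau\le\rho_t\le P'_{t,-}$;
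- if $X_\tau<0<X_t$, then $P'_{\tau,+}\le\overline\lambda_\tau<\underline\lambda_t\le P'_{t,-}$.

So no exchange is profitable, and the profile is a Nash equilibrium.

**Part (b).** We first find $t\ne\tau$ and $y,y'\in(0,\infty)\setminus\{1\}$ such that
$$\overline v_t(y)<\underline v_\tau(y')\quad\text{and}\quad c_t(y)>r_\tau(y').$$
By (1) and continuity, the following choices work.

- If (A1) fails, take $y$ just above $1$ and $y'$ just below $1$.
- If (A2) fails, take $y$ just above $1$ and $y'$ large.
- If (A3) fails, take $y$ near $0$ and $y'$ just below $1$.

Let a rigid seller and a rigid buyer generate these ratios. Add a shifter from $t$ to $\tau$. If its capacity is small enough, then whatever it does, the signs of $X_t$ and $X_\tau$ are unchanged and $c_t>r_\tau$.

Every positive shift therefore loses money, so the shifter is idle in every equilibrium of either game. But $W$ is strictly increasing in the amount shifted. ∎

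### Proof of Corollary 1

Put $r_t=\min_nr_{nt}$ and $c_t=\max_nc_{nt}$. These prices lie in the band, equal $\rho_t$ when $y_t=1$, and satisfy the strictness inequalities. The four cases in the proof of Theorem 1(a) use nothing else, so (4) holds at the realized ratios. Implication (5) holds for these prices because Lemma 3 applies to each type. The sufficiency proof of Proposition 1 now applies unchanged. ∎

### Proof of Proposition 2

Suppose all equilibria are efficient. Fix aggregates $(s,d)$ and two unbalanced sessions $t,\tau$ such that energy has a strictly lower marginal value in $t$.

We claim that $-e_t$ is the unique maximizer of $\Psi(\cdot\,;s,d)$ on the segment from $-e_t$ to $-e_\tau$. This segment is a base polytope, describing a deferrable unit load. If there were another maximizer, we could place a small mass of such loads there and add rigid prosumers to make the aggregates exactly $(s,d)$. That would be an inefficient equilibrium.

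Now take $(s,d)$ with session 1 balanced and sessions 2 and 3 in deficit. The claim gives $\Psi(-e_3)>\Psi(-e_2)$ at this state.

Approaching the state through deficits in session 1 gives $\Psi(-e_2)\ge\Psi(-e_1)$ in the limit. Approaching it through surpluses gives $\Psi(-e_1)\ge\Psi(-e_3)$. The three inequalities are contradictory. ∎

### Proof of Theorem 2

Let $h(q)=\max_{x\in A}q\cdot x$ and $f(S)=h(\mathbf 1_S)$. For a non-constant vector $q$, let $S(q)$ be the set of its largest coordinates.

**Step 1: there is a non-constant $q$ such that no maximizer of $q\cdot x$ maximizes $x(S(q))$.** Suppose not. Then
$$h(q+\alpha\mathbf 1_{S(q)})=h(q)+\alpha f(S(q))\quad\text{for all non-constant } q \text{ and all }\alpha\ge0 .$$

Write $q=q'+\alpha\mathbf 1_{S(q)}$, where $q'$ lowers the largest coordinates to the second-largest value. Apply the identity at $q'+\varepsilon\mathbf 1_{S(q)}$ and let $\varepsilon\downarrow0$. This gives $h(q)=h(q')+\alpha f(S(q))$. Since $x(\mathcal T)$ is constant on $A$, induction on the number of distinct coordinates gives
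$$h(q)=f(\mathcal T)\min_tq_t+\int_{\min_t q_t}^{\infty}f(\{t:q_t>\theta\})\,d\theta . \tag{7}$$

By (7) and the subadditivity of $h$,
$$f(S\cup S')+f(S\cap S')=h(\mathbf 1_S+\mathbf 1_{S'})\le f(S)+f(S').$$
So $f$ is submodular, and $A$ lies in its base polytope. Conversely, (7) shows that every $x$ in that polytope satisfies $q\cdot x\le h(q)$ for all $q$, and hence lies in $A$. Then $A$ is a base polytope, a contradiction.

**Step 2: the AMM can quote such a $q$.** By Proposition 1, $c(2)<r(\tfrac12)$. So $c(2)<\rho$ or $r(\tfrac12)>\rho$.

We may assume the former. Otherwise replace $A$ by $-A$, $r(y)$ by $\underline\lambda+\overline\lambda-c(1/y)$, and $c(y)$ by $\underline\lambda+\overline\lambda-r(1/y)$. Under this reflection, payoffs and welfare change only by constants.

Take $q$ from Step 1 and let $S=S(q)$. Adding a constant to $q$ or multiplying it by a positive number preserves its maximizers. So we may assume
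$$c(2)<\min_tq_t<\max_tq_t=\rho .$$

Let $\hat x$ maximize $q\cdot x$. On $S$, put $\hat y_t=1$. Off $S$, use the intermediate value theorem to choose $\hat y_t\in(1,2)$ with $r(\hat y_t)=q_t$ if $\hat x_t\ge0$, and with $c(\hat y_t)=q_t$ if $\hat x_t<0$.

At these ratios $r_t\le q_t\le c_t$. Hence $\pi(x)\le q\cdot x$ for all $x$, with equality at $\hat x$. Every best response therefore maximizes $q\cdot x$ and has $x(S)<f(S)$.

Best responses are compact-valued and upper hemicontinuous in $y$. So there are $\delta>0$ and an open neighborhood of $\hat y$ on which every best response has $x(S)\le f(S)-\delta$.

**Step 3: the economy.** Let two rigid types generate ratios in this neighborhood that are below $1$ on $S$ and above $1$ elsewhere. Add a mass $\mu$ of type $A$, small enough that this stays true under every strategy. Then
$$W=\text{constant}+\mu(\overline\lambda-\underline\lambda)\,\mathbb E\,x(S).$$
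Every equilibrium loses at least $\mu(\overline\lambda-\underline\lambda)\delta$. ∎

### Proof of Theorem 3

**Part (a).** At the start of each day, the ranges that bisection can have produced so far partition $\{1,\dots,m\}$. Call $i$ a *boundary* if $i=0$ or $i$ is the right end of one of these ranges. For a boundary $i$, let $S_i$ be the set of sessions whose range lies above $i$. This set does not change on later days. We prove by induction that

$$S_i\text{ belongs to }\mathcal S_i\text{ and minimizes }f\text{ over }\mathcal S_i,\text{ for every boundary }i. \tag{8}$$

Initially this holds because $\mathcal S_0=\{\mathcal T\}$ and $\mathcal S_m=\{\emptyset\}$.

Assume (8) at the start of a day and fix that day's equilibrium. A session with range $[a,b]$ lies in $S_{a-1}\setminus S_b$. Hence $\overline\lambda_t\ge\ell_a$ and $\underline\lambda_t\le\ell_b$, and its anchor lies in $[\ell_a,\ell_b]$.

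*Step 1: prices respect the existing boundaries.* Let $0<i<m$ be a boundary. By (3), the intervals $[r_t,c_t]$ have total length less than $\gamma$. So some $\theta'\in(\ell_i,\ell_{i+1})$ lies in none of them. The set $U=\{t:r_t>\theta'\}$ belongs to $\mathcal S_i$ and is tight by (5).

If $t\in S_i\setminus U$, then $c_t<\theta'<\rho_t$. So $y_t>1$ and, by positive volume, $X_t>0$. But submodularity and (8) give
$$X(S_i\setminus U)\le f(S_i\cup U)-f(U)\le f(S_i)-f(S_i\cap U)\le0 .$$
Hence $S_i\subseteq U$.

If $t\in U\setminus S_i$, then $r_t>\theta'>\rho_t$, so $X_t<0$. But $X(U\setminus S_i)\ge f(U)-f(S_i)\ge0$. Hence $U=S_i$. We conclude that
$$S_i\text{ is tight},\qquad r_t>\ell_i\text{ on }S_i,\qquad c_t<\ell_{i+1}\text{ off }S_i. \tag{9}$$

*Step 2: the new boundaries satisfy (8).* Let the range $[a,b]$ be split at $j$ with target $\theta$, and let $B=S_{a-1}\setminus S_b$. By (9), $r_t>\theta$ on $S_b$ and $c_t<\theta$ off $S_{a-1}$. The new set is therefore $S_j=\{t:r_t>\theta\}$, which belongs to $\mathcal S_j$.

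A session in $B\setminus C_j$ has its whole band on one side of $\theta$. A session in $B\cap C_j$ has the interior anchor $\theta$. So either $X_t<0$ and $r_t>\theta$, or $X_t\ge0$ and $c_t\le\theta$. Thus $c_t\le\theta$ off $S_j$, and $S_j$ is tight by (5).

Let $S\in\mathcal S_j$ satisfy $S_b\subseteq S\subseteq S_{a-1}$. It differs from $S_j$ only on $B\cap C_j$. The signs just found give
$$f(S)\ge X(S)\ge X(S_j)=f(S_j).$$

For a general $S\in\mathcal S_j$, we have $S\cap S_b\in\mathcal S_b$ and $S\cup S_{a-1}\in\mathcal S_{a-1}$. Submodularity and (8) then give
$$f(S\cup S_b)\le f(S),\qquad f(S\cap S_{a-1})\le f(S).$$
Both $S\cup S_b$ and $S\cap S_{a-1}$ lie in $\mathcal S_j$. Applying the two operations in turn reduces to the previous case. So (8) holds for $j$.

*Step 3: efficiency.* After $\lceil\log_2m\rceil$ days all ranges are singletons. Every index is then a boundary, and $S_i=\{t:\rho_t>\ell_i\}$. Fix an equilibrium on a later day and an index $1\le i<m$. Let
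$$Z=\{t:\rho_t=\ell_{i+1}>\underline\lambda_t,\ X_t>0\}.$$
By (9) and strictness, $r_t\ge\ell_{i+1}$ on $S_i\setminus Z$ and $c_t<\ell_{i+1}$ elsewhere. So $S_i\setminus Z$ is tight, and it belongs to $\mathcal S_i$. Then
$$X(Z)=f(S_i)-f(S_i\setminus Z)\le0,$$
so $Z$ is empty.

Likewise let
$$Z'=\{t:\rho_t=\ell_i<\overline\lambda_t,\ X_t<0\}.$$
Then $r_t>\ell_i$ on $S_i\cup Z'$ and $c_t\le\ell_i$ elsewhere. So $S_i\cup Z'$ is a tight member of $\mathcal S_i$. Hence $X(Z')=f(S_i\cup Z')-f(S_i)\ge0$, and $Z'$ is empty.

As $i$ was arbitrary, $X_t\le0$ whenever $\rho_t>\underline\lambda_t$, and $X_t\ge0$ whenever $\rho_t<\overline\lambda_t$. The first case includes $C_i\cap S_i$ and the second includes $C_i\setminus S_i$. The tight sets $S_i$ therefore satisfy Lemma 4.

**Part (b).** Give the session rigid supply $1$ and rigid demand $\tfrac12$. Add a unit mass of prosumers who can buy $z\in[0,1]$ and put it to an outside use worth $v\in\{\ell_2,\dots,\ell_{m-1}\}$ per unit.

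Efficiency requires an average purchase of $\tfrac12$, which balances the session. This is an equilibrium only if the anchor equals $v$. After $h$ days the scheme has seen one of at most $3^h$ sign histories. It can therefore choose at most $3^h$ different anchors on day $h+1$, and so $3^h\ge m-2$. ∎
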